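# On Gaussian Noise as the Worst Case for Prediction Error Bounds in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequentist analysis of Bayesian optimization (BO) rests on bounds for the prediction error of a Gaussian process (GP) surrogate. Wang, Wang, Petra and Chiang proposed that i.i.d. Gaussian noise allows narrower bounds, and that a central limit argument might extend them to other noise. We determine how far both proposals can go for bounds that hold under adaptive sampling. For every kernel, the optimal width under Gaussian noise is at least a universal constant times the optimal width under sub-Gaussian martingale noise. Up to a power of the logarithm of the information gain and a doubling of the horizon, the same holds for noise with only $p$ moments, where $p>2$ for the squared exponential kernel and $p>2+d/\nu$ for Matérn kernels. For information gain $\mathcal O(T^\alpha)$, the threshold is $p=2/(1-\alpha)$. We construct kernels showing that the threshold and the loss below it are sharp, even at a single prespecified point.

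## 1. Introduction

Bayesian optimization (BO) searches for the maximizer of an expensive function by fitting a Gaussian process (GP) to noisy evaluations [1]. The problem is

$$\underset{x\in C}{\text{maximize}}\quad f(x),$$

where $C\subset\mathbb R^d$ is compact. In the frequentist setting, $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of the GP kernel. Regret bounds for algorithms such as GP-UCB are then derived from a prediction error bound

$$|f(x)-\mu_t(x)|\le (B+W)\,\sigma_t(x),\tag{1.1}$$

where $\mu_t$ and $\sigma_t$ are the posterior mean and standard deviation. We call $W$ the width.

In [2], the authors proved (1.1) for bounded martingale noise. In [3], the width was reduced to $\mathcal O(\sqrt{\gamma_T+\log(1/\delta)})$ for sub-Gaussian martingale noise. Here $\gamma_T$ is the maximum information gain and $\delta$ is the failure probability. When the sample points do not depend on the noise, the term $\gamma_T$ can be dropped at a given point and time [4].

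In [5, Theorem 3.3], Wang, Wang, Petra and Chiang stated (1.1) with $W=\sqrt{2\log(1/\delta)}$ for i.i.d. Gaussian noise and applied it to adaptive algorithms. They attributed the resulting improvement in regret to the noise assumption. In [5, Remark 3.4], they suggested that the central limit theorem might allow this assumption to be weakened.

The proof in [5] treats the weights of the posterior mean as deterministic, so it covers only non-adaptive samples. Whether such a width survives adaptivity was asked in [6]. In [7], a negative answer was given in continuous time. In [8], Hu and Simchi-Levi constructed a kernel for which the width of [3] is optimal in discrete time, already under Gaussian noise.

For that kernel, Gaussian and sub-Gaussian noise are equally hard because both reach the general upper bound. This reasoning says nothing about kernels whose optimal width is below $\sqrt{\gamma_T}$, and those are the kernels on which the Gaussian assumption could help. The optimal widths for the squared exponential (SE) and Matérn kernels are left open in [8].

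Less is known under moment assumptions. Log-determinant bounds for adaptive least squares go back to [9]. In [10], heavy tails are handled by truncation, which changes the estimator. In [11], bounds for several non-Gaussian noise classes are derived from concentration for given weights. To our knowledge, no earlier result compares the optimal adaptive widths of different noise classes for an arbitrary kernel.

We make three contributions, summarized in Table 1.

First, we identify the term missing from the bound in [5]. It is a number $\Lambda_T$, independent of $\delta$, that must be added to the width. Twice the corrected width is valid for all sub-Gaussian martingale noise. Hence the Gaussian assumption gains at most a universal constant, for every kernel.

Second, we prove a form of the central limit suggestion that holds under adaptive sampling. It applies to the ordinary posterior mean, without truncation. Up to logarithmic factors, the width under $p$ moments is at most $\Lambda_{2T}+\Lambda_{2T}^{1-2/p}\Gamma_{p,T}^{1/p}$, where $\Gamma_{p,T}$ is a sum of $p$th powers of posterior standard deviations. This sum is bounded when $\gamma_T=\mathcal O(T^\alpha)$ and $p>2/(1-\alpha)$.

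Third, we construct kernels that attain this bound. On one of them the width at a fixed point is $\mathcal O(\sqrt{\log T})$ under Gaussian noise, but polynomial in $T$ for every $2\le p<2/(1-\alpha)$.

| | Gaussian | Sub-Gaussian | $p$ moments |
|---|---|---|---|
| Non-adaptive, one point and time | $\mathcal O(1)$ [5] | $\mathcal O(1)$ [4] | $\mathcal O(1)$ (Chebyshev) |
| Adaptive, known | $\mathcal O(\sqrt{\gamma_T})$ [3] | $\mathcal O(\sqrt{\gamma_T})$ [3] | $\mathcal O(\sqrt{\gamma_T})$, cf. [9] |
| Adaptive **(ours)** | $\Lambda_T+\mathcal O(1)$ | $\le 2\Lambda_T+\mathcal O(1)$ | $\tilde{\mathcal O}(\Lambda_{2T}+\Lambda_{2T}^{1-2/p}\Gamma_{p,T}^{1/p})$ |
| Order attained by | every kernel | every kernel | the kernels of section 5.2 |

*Table 1. Widths at a fixed confidence level. The notation $\tilde{\mathcal O}$ hides powers of $\log T$.*

Section 2 fixes the notation. Section 3 treats Gaussian and sub-Gaussian noise, and section 4 treats noise with finitely many moments. Section 5 gives the matching lower bounds, and section 6 concludes.

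## 2. Background

### 2.1. Gaussian process

We observe $y_t=f(x_t)+\epsilon_t$. The noise variance of the GP model and the scale of the true noise are both set to one. General values $\sigma^2$ and $\sigma_\epsilon$ are recovered by replacing the kernel $k$ with $k/\sigma^2$ and multiplying widths by $\sigma_\epsilon/\sigma$.

Let $\phi(x)=k(x,\cdot)$, $\phi_t=\phi(x_t)$ and $V_t=I+\sum_{s\le t}\phi_s\otimes\phi_s$. Then

$$\mu_t(x)=\sum_{s\le t}h_{t,s}(x)y_s,\qquad h_{t,s}(x)=\langle\phi(x),V_t^{-1}\phi_s\rangle,\qquad \sigma_t^2(x)=\langle\phi(x),V_t^{-1}\phi(x)\rangle .$$

The noise contributes $e_t(x)=\sum_{s\le t}h_{t,s}(x)\epsilon_s$, and $\mu_t(x)-f(x)=e_t(x)-\langle\phi(x),V_t^{-1}f\rangle$. Since $V_t\succeq I$, every sequence of samples satisfies

$$|\mu_t(x)-f(x)-e_t(x)|\le B\sigma_t(x),\qquad \sum_{s\le t}h_{t,s}(x)^2\le\sigma_t^2(x).\tag{2.1}$$

Both inequalities appear in [4, 5].

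### 2.2. Information gain

Let $\ell_t=\sigma_t^2(x_t)$. With maxima over $x_1,\dots,x_T\in C$, repetitions allowed, define

$$\gamma_T=\max\tfrac12\log\det V_T,\qquad \Gamma_{p,T}=1+\max\sum_{t\le T}\ell_t^{p/2}.$$

**Lemma 2.1.** *We have $\sum_{t\le T}\ell_t\le2\gamma_T$ and $\Gamma_{p,T}\le1+\sum_{j\le T}(2\gamma_j/j)^{p/2}$.*

*Proof.* The first claim follows from $1-\ell_t=\det V_{t-1}/\det V_t$. For the second, keep only the $j$ samples with the largest $\ell_t$. Discarding samples increases posterior variances, so the first claim shows that the $j$th largest $\ell_t$ is at most $2\gamma_j/j$. ∎

For the SE kernel, $\gamma_T=\mathcal O(\log^{d+1}T)$ [2]. For the Matérn kernel with $\nu>1/2$, $\gamma_T=\tilde{\mathcal O}(T^{d/(2\nu+d)})$ [12]. Thus $\Gamma_{p,T}$ is bounded in $T$ when $p>2$ and $p>2+d/\nu$, respectively.

### 2.3. Basic assumptions

**Assumption 2.2.** The kernel is continuous on the compact set $C$. Errors are measured on a nonempty compact set $X\subseteq C$ on which $k(x,x)\ge1/T$.

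A single point $X=\{x\}$ gives pointwise bounds, and $X=C$ gives uniform bounds.

**Assumption 2.3.** For some filtration, $x_t$ is $\mathcal F_{t-1}$-measurable and $\epsilon_t$ is $\mathcal F_t$-measurable. Conditionally on $\mathcal F_{t-1}$, the noise belongs to one of three classes.

- Class $\mathsf G$: $\epsilon_t\sim\mathcal N(0,1)$.
- Class $\mathsf S$: $\epsilon_t$ is 1-sub-Gaussian, that is, $\mathbb Ee^{\lambda\epsilon_t}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.
- Class $p$, where $p\ge2$: $\mathbb E\epsilon_t=0$ and $\mathbb E|\epsilon_t|^p\le1$.

### 2.4. Optimal widths

For $\mathbf x\in C^n$ and $\mathbf z\in\mathbb R^n$, let

$$Z(\mathbf x,\mathbf z)=\max_{t\le n}\ \max_{x\in X}\ \frac{\big|\sum_{s\le t}h_{t,s}(x)z_s\big|}{\sigma_t(x)} .$$

This function is continuous. By (2.1), it is a seminorm in $\mathbf z$ with $Z(\mathbf x,\mathbf z)\le\|\mathbf z\|$.

**Definition 2.4.** The optimal widths $W_T^{\mathsf G}(\delta)$, $W_T^{\mathsf S}(\delta)$ and $W_T^{p}(\delta)$ are the least $W$ such that $\mathbb P\{Z(x_{1:T},\epsilon_{1:T})>W\}\le\delta$ for every process in the respective class.

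By (2.1), these widths give (1.1) for all $x\in X$ and $t\le T$ with probability at least $1-\delta$.

A *rule* is a sequence of Borel maps $x_t=\pi_t(\epsilon_{1:t-1})$. Equivalently, it is a deterministic algorithm run on $f=0$. For i.i.d. $\mathcal N(0,1)$ noise, define

$$\Lambda_T=\sup_{\text{rules}}\mathbb E\,Z(x_{1:T},\epsilon_{1:T}).$$

Below, $G$ is a standard normal variable and $\mathbf G$ is a standard normal vector.

## 3. Prediction error bound with Gaussian noise

### 3.1. The optimal width

The error of a given rule need not concentrate, because the samples may depend discontinuously on the noise. We show instead that a rule with a heavy upper tail can be converted into a rule with a large mean. A passage from worst-case means to tails was obtained by other methods, for martingale suprema, in [13].

We use Talagrand's transport inequality in the form given by its original proof [14]. If a law $Q$ on $\mathbb R^T$ has relative entropy $D<\infty$ with respect to $\mathcal N(0,I)$, there is a Borel map $\Theta$ such that

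$$\Theta(\mathbf G)\sim Q,\qquad \mathbb E\|\Theta(\mathbf G)-\mathbf G\|^2\le2D,\qquad \Theta_t\text{ depends only on coordinates }1,\dots,t.\tag{3.1}$$

One applies the one-dimensional inequality to the monotone map onto each conditional law, and then uses the chain rule for entropy. The causal nature of this map is emphasized in [15].

Fix $\lambda>0$. Define functions on $C^j\times\mathbb R^j$ by

$$v_T=e^{\lambda Z},\qquad v_j(\mathbf x,\mathbf z)=\max_{x\in C}\mathbb E\,v_{j+1}\big((\mathbf x,x),(\mathbf z,G)\big).\tag{3.2}$$

By induction, $v_j$ is continuous, convex in $\mathbf z$, and at most a constant times $e^{\lambda\|\mathbf z\|_1}$. Also $v_j\ge e^{\lambda Z}$, because $Z$ is a maximum over initial segments.

**Lemma 3.1.** *We have $v_0\le\exp(\lambda\Lambda_T+\lambda^2/2)$.*

*Proof.* Borel maximizers in (3.2) define a rule $\mathbf x(\cdot)$ with $v_0=\mathbb Ee^{\lambda F(\mathbf G)}$, where $F(\mathbf z)=Z(\mathbf x(\mathbf z),\mathbf z)$. Let $Q$ have density $e^{\lambda F}/v_0$ with respect to $\mathcal N(0,I)$. Its relative entropy is $D=\lambda\mathbb E_QF-\log v_0<\infty$.

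Take $\Theta$ from (3.1). Then $\mathbf z\mapsto\mathbf x(\Theta(\mathbf z))$ is again a rule, so

$$\Lambda_T\ge\mathbb E\,Z\big(\mathbf x(\Theta(\mathbf G)),\mathbf G\big)\ge\mathbb EF(\Theta(\mathbf G))-\mathbb E\|\Theta(\mathbf G)-\mathbf G\|\ge\mathbb E_QF-\sqrt{2D}.$$

Therefore $\log v_0\le\lambda\Lambda_T+\lambda\sqrt{2D}-D\le\lambda\Lambda_T+\lambda^2/2$. ∎

**Theorem 3.2.** *For every kernel and $\delta\in(0,1/2]$,*

$$\Lambda_T-\sqrt{2\pi}\ \le\ W_T^{\mathsf G}(\delta)\ \le\ \Lambda_T+\sqrt{2\log(1/\delta)}.$$

*Moreover, $W_T^{\mathsf G}(\delta)\ge c\,\big(\Lambda_T+\sqrt{2\log(1/\delta)}\big)$ for a universal $c>0$.*

*Proof.* In class $\mathsf G$, the process $v_t(x_{1:t},\epsilon_{1:t})$ is a supermartingale. Lemma 3.1 and Markov's inequality give $\mathbb P\{Z>\Lambda_T+u\}\le e^{-u^2/2}$, which is the upper bound.

Integrating this tail gives $\mathbb E(Z-\Lambda_T)_+\le\sqrt{\pi/2}$. Hence a rule with $\mathbb EZ\ge\Lambda_T-\eta$ has $\mathbb E(\Lambda_T-Z)_+\le\sqrt{\pi/2}+\eta$. If $\mathbb P\{Z\le W\}\ge1/2$, then $\Lambda_T-W\le\sqrt{2\pi}+2\eta$. Letting $\eta\to0$ proves the lower bound.

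Finally, sample one $x\in X$ in all $T$ rounds. Then $e_T(x)/\sigma_T(x)$ is centered normal with variance $Tk(x,x)/(1+Tk(x,x))\ge1/2$. So $W_T^{\mathsf G}(\delta)$ is at least a universal multiple of $\sqrt{\log(1/\delta)}$. Combining the two lower bounds proves the last claim. ∎

### 3.2. Comparison with sub-Gaussian noise

Sub-Gaussian variables are known to be dominated by Gaussian ones in convex order; see [16] for a much more general theorem. We include a scalar proof with an explicit constant.

**Lemma 3.3.** *If $\eta$ is 1-sub-Gaussian, then $\mathbb E\psi(\eta)\le\mathbb E\psi(2G)$ for every convex $\psi$.*

*Proof.* Both variables are centered, and $-\eta$ is also 1-sub-Gaussian. So it suffices to compare $\mathbb E(\cdot-u)_+$ for $u\ge0$ [17, Theorem 3.A.1]. The inequality $y_+\le e^{\lambda y-1}/\lambda$ with $\lambda=1+u$ gives

$$\mathbb E(\eta-u)_+\le e^{-(1+u^2)/2}.$$

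By Jensen's inequality for the density $se^{-s^2/2}$,

$$\mathbb E(2G-u)_+=\sqrt{2/\pi}\,e^{-u^2/8}\int_0^\infty se^{-s^2/2}e^{-su/2}\,ds\ge\sqrt{2/\pi}\,e^{-u^2/8-u\sqrt{\pi/8}}.$$

It remains to note that $u\sqrt{\pi/8}-3u^2/8\le\pi/12<\frac12\log(2e/\pi)$. ∎

The next lemma allows blocks of repeated samples, which we need in section 4.

**Lemma 3.4.** *Consider finitely many rounds. Let $x_t\in C$ and integers $n_t\ge0$ be predictable, with $\sum_tn_t\le T$. Let $\eta_t$ be adapted and conditionally 1-sub-Gaussian. Form $(\mathbf x,\mathbf z)$ by appending $n_t$ copies of $(x_t,\eta_t/\sqrt{n_t})$ in round $t$. Then, for $u\ge0$,*

$$\mathbb P\{Z(\mathbf x,\mathbf z)>2(\Lambda_T+u)\}\le e^{-u^2/2}.$$

*Proof.* Fix a history of length $j$ and append $n\ge1$ copies of a point. Displaying only the new noise arguments,

$$v_j\ge\mathbb Ev_{j+n}(G_1,\dots,G_n)\ge\mathbb Ev_{j+n}\Big(\frac G{\sqrt n},\dots,\frac G{\sqrt n}\Big)\ge\mathbb Ev_{j+n}\Big(\frac\eta{2\sqrt n},\dots,\frac\eta{2\sqrt n}\Big).$$

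The first inequality follows from (3.2). The second is Jensen's inequality given $G_1+\dots+G_n$, and the third is Lemma 3.3.

Thus $v$, evaluated at the end of each round with the noise halved, is a supermartingale. It follows that $\mathbb Ee^{\lambda Z/2}\le v_0$. Lemma 3.1 and Markov's inequality finish the proof. ∎

Taking $n_t=1$ and using Theorem 3.2 gives our first lower bound for Gaussian noise.

**Theorem 3.5.** *For every kernel and $\delta\in(0,1/2]$, we have $W_T^{\mathsf S}(\delta)\le2\Lambda_T+2\sqrt{2\log(1/\delta)}$. Consequently, for a universal $c>0$,*

$$c\,W_T^{\mathsf S}(\delta)\le W_T^{\mathsf G}(\delta)\le W_T^{\mathsf S}(\delta).$$

**Remark 3.6.** Theorems 3.2 and 3.5 also hold, with the same proofs, if $Z$ measures the error only at time $T$. With $X=\{x\}$, this is the setting of [5, Theorem 3.3].

If $k(x,x)=1$ and $X=C$, the argument of [2] applies to GP-UCB with exploration coefficient $B+W_T(\delta)$. It gives regret at most $(B+W_T(\delta))\sqrt{8T\gamma_T/\log2}$ with probability at least $1-\delta$. Any regret bound obtained this way for Gaussian noise therefore holds, up to a constant, under the noise assumption of [3].

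## 4. Prediction error bound with finitely many moments

A noise value of size $y$ is typical for the sum of $y^2$ Gaussian values. We therefore imitate a large noise value by repeating its sample. The repetitions change the posterior, and a direct estimate of that change brings back $\sqrt{\gamma_T}$. To avoid this, we use several repetition levels and extrapolate to zero repetitions.

This is Richardson extrapolation, used in the spirit of the simulation-extrapolation method of [18]. The repetitions occur only in the proof.

**Lemma 4.1.** *For $m\ge1$, there are $b_1,\dots,b_m$ with $\sum_i|b_i|\le2\sqrt m$ such that, for all $\lambda\ge0$,*

$$1-\sum_{i=1}^m\frac{b_i}{1+i^2\lambda}=\prod_{i=1}^m\frac{i^2\lambda}{1+i^2\lambda}.$$

*Proof.* Expanding the product in partial fractions gives

$$b_i=\prod_{j\ne i}\frac{j^2}{j^2-i^2}=2(-1)^{i-1}\binom{2m}{m-i}\Big/\binom{2m}m.$$

Hence $\sum_i|b_i|\le4^m/\binom{2m}m\le2\sqrt m$. ∎

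Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. Suppose that $Q_t\ge0$ is adapted, $Q_0=0$, and $\mathbb E_tQ_t\le Q_{t-1}+q_t$, where $q_t\ge0$ is predictable and $\sum_{t\le T}q_t\le q$. Then $Q_t+q-\sum_{s\le t}q_s$ is a nonnegative supermartingale, and Ville's inequality gives

$$\mathbb P\Big\{\max_{t\le T}Q_t>q/\delta\Big\}\le\delta.\tag{4.1}$$

**Lemma 4.2.** *Let $\zeta_t$ be martingale differences with $\sum_{t\le T}\ell_t\mathbb E_t\zeta_t^2\le q$, and let $S_t=\sum_{s\le t}\zeta_s\phi_s$. With probability at least $1-\delta$,*

$$Z(x_{1:T},\zeta_{1:T})\le\max_{t\le T}\|V_t^{-1/2}S_t\|\le\sqrt{q/\delta}.$$

*Proof.* The first inequality is Cauchy–Schwarz. Since $V_t$ is predictable and increasing, $Q_t=\|V_t^{-1/2}S_t\|^2$ satisfies $\mathbb E_tQ_t\le Q_{t-1}+\ell_t\mathbb E_t\zeta_t^2$. Apply (4.1). ∎

The next lemma controls the repetitions. It uses the trace method of [19], with a normalization that changes over time. Similar estimates arise in online row sampling [20].

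**Lemma 4.3.** *Let $\tau\ge1$ and $m=\lceil\log(8(1+\gamma_T)/\delta)\rceil$. Suppose that $\zeta_t$ is adapted, $\mathbb E_t\zeta_t^2\le1$, and $\zeta_t^2\max\{\ell_t,1/T\}\le\tau^2$. With probability at least $1-2\delta$,*

$$\sum_{s\le t}\zeta_s^2\,\phi_s\otimes\phi_s\preceq2\tau^2mV_t\quad\text{for all }t\le T,\qquad\sum_{t\le T}\zeta_t^2\le2\tau^2mT.\tag{4.2}$$

*Proof.* Let $g(y)=e^y-1-y$ and

$$Y_t=\tau^{-2}\,V_t^{-1/2}\Big(\sum_{s\le t}(\zeta_s^2-2)\phi_s\otimes\phi_s\Big)V_t^{-1/2}.$$

At step $t$ we work in the span of $\phi_1,\dots,\phi_t$, which is predictable and finite-dimensional. We have $Y_t=Y'+\theta\Pi$, where

$$Y'=RY_{t-1}R^*,\qquad R=V_t^{-1/2}V_{t-1}^{1/2},\qquad\theta=\tau^{-2}\ell_t(\zeta_t^2-2),$$

and $\Pi$ is the projection onto the span of $V_t^{-1/2}\phi_t$.

The operator $R$ is a contraction, and $g$ is nonnegative and convex with $g(0)=0$. Jensen's inequality in an eigenbasis of $Y'$ therefore gives

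$$\operatorname{tr}g(Y')\le\operatorname{tr}\big(Rg(Y_{t-1})R^*\big)\le\operatorname{tr}g(Y_{t-1}).$$

By the Golden–Thompson inequality,

$$\operatorname{tr}e^{Y_t}\le\operatorname{tr}\big(e^{Y'}e^{\theta\Pi}\big)=\operatorname{tr}e^{Y'}+(e^\theta-1)\operatorname{tr}\big(e^{Y'}\Pi\big).$$

Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E_te^\theta\le1$. Also $-\theta\le2\ell_t$. Hence

$$\mathbb E_t\operatorname{tr}g(Y_t)\le\operatorname{tr}g(Y_{t-1})+2\ell_t.$$

By (4.1), $\operatorname{tr}g(Y_t)\le4\gamma_T/\delta$ for all $t\le T$ with probability at least $1-\delta$. As $g(y)\ge e^y/2-1$, this implies $Y_t\preceq mI$. The first claim follows because $2+\tau^2m\le2\tau^2m$.

The same scalar inequality gives $\mathbb E\exp\big(\sum_t\zeta_t^2/(\tau^2T)\big)\le e^2$. So the second claim fails with probability at most $e^{2-2m}\le\delta$. ∎

**Theorem 4.4.** *Given $p\ge2$ and $\delta\in(0,1/10)$, let*

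$$m=\Big\lceil\log\frac{8(1+\gamma_T)}\delta\Big\rceil,\qquad H=10m^2\Big(\Lambda_{2T}+\sqrt{2\log(m/\delta)}\Big).$$

*Then, for every kernel,*

$$W_T^p(10\delta)\le5\max\Big\{H,\ H^{1-2/p}\,(\Gamma_{p,T}/\delta)^{1/p}\Big\}.$$

*Proof.* We omit the argument $x_{1:T}$ of $Z$.

*Step 1: symmetrization.* We use a decoupled tangent sequence [21]. Take i.i.d. uniform variables $U_t$ independent of $\mathcal F_T$. Let $\epsilon_t'$ be the $U_t$-quantile of the law of $\epsilon_t$ given $\mathcal F_{t-1}$, and set $\xi_t=(\epsilon_t-\epsilon_t')/2$.

Given $\mathcal F_T$, the $\epsilon'_t$ are independent and centered, with variances at most one. Consider a pair $(t,x)$ attaining $Z(\epsilon)$. By (2.1) and Chebyshev's inequality, $|\sum_sh_{t,s}(x)\epsilon_s'|\le\sqrt2\,\sigma_t(x)$ with conditional probability at least $1/2$. Thus

$$\mathbb P\{Z(\epsilon)>2u+\sqrt2\}\le2\,\mathbb P\{Z(\xi)>u\}.\tag{4.3}$$

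From now on, adjoin $U_1,\dots,U_t$ to $\mathcal F_t$. Then $\xi_t$ is conditionally symmetric and $\mathbb E_t|\xi_t|^p\le1$.

*Step 2: truncation.* Set

$$\tau=\max\Big\{1,\Big(\frac{\Gamma_{p,T}}{\delta H^2}\Big)^{1/p}\Big\},\qquad\zeta_t=\xi_t\,\mathbf 1\big\{\xi_t^2\max\{\ell_t,1/T\}\le\tau^2\big\}.$$

By symmetry, both $\zeta_t$ and $\xi_t-\zeta_t$ are martingale differences. Moreover,

$$\sum_t\ell_t\,\mathbb E_t(\xi_t-\zeta_t)^2\le\tau^{2-p}\sum_t\max\{\ell_t,1/T\}^{p/2}\le\tau^{2-p}\Gamma_{p,T}\le\delta\tau^2H^2.$$

Let $S_t=\sum_{s\le t}\zeta_s\phi_s$. Two applications of Lemma 4.2 show that, with probability at least $1-2\delta$,

$$Z(\xi-\zeta)\le\tau H,\qquad\max_{t\le T}\|V_t^{-1/2}S_t\|\le\sqrt{2\gamma_T/\delta}\le e^m.\tag{4.4}$$

*Step 3: repetition.* Let

$$\kappa=6\tau^2m^3,\qquad\omega_t=\lfloor\zeta_t^2/\kappa\rfloor,\qquad D_t=\sum_{s\le t}\omega_s\,\phi_s\otimes\phi_s.$$

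Fix $i\in\{1,\dots,m\}$. We apply Lemma 3.4 with horizon $2T$ and

$$n_t=1+i^2\omega_t,\qquad\eta_t=\zeta_t/\sqrt{\kappa n_t},$$

omitting any block that would take the total length above $2T$. We use the filtration that reveals $|\xi_t|$ before round $t$. Then $n_t$ and the decision to omit a block are predictable. The variable $\eta_t$ is conditionally symmetric with $|\eta_t|\le1$, so it is conditionally 1-sub-Gaussian.

On the event (4.2), we have $\sum_ti^2\omega_t\le T/3$, so no block is omitted. After $t$ blocks, the operator $V_t$ is replaced by $V_t+i^2D_t$, and the weighted sum of the features is $S_t/\sqrt\kappa$. The posterior standard deviation is at most $\sigma_t$.

Put $A=H/(10m^2)\ge1$. By Lemma 3.4 and a union bound over $i$, the following holds on (4.2), outside an event of probability at most $\delta$:

$$\big|\langle\phi(x),(V_t+i^2D_t)^{-1}S_t\rangle\big|\le2A\sqrt\kappa\,\sigma_t(x)\qquad(i\le m,\ t\le T,\ x\in X).\tag{4.5}$$

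*Step 4: extrapolation.* On (4.2), the spectrum of $V_t^{-1/2}D_tV_t^{-1/2}$ lies in $[0,1/(3m^2)]$. Applying Lemma 4.1 to this operator gives

$$0\preceq V_t^{-1}-\sum_{i=1}^mb_i(V_t+i^2D_t)^{-1}\preceq3^{-m}V_t^{-1}.$$

Together with (4.4) and (4.5), this yields

$$Z(\zeta)\le2\sqrt m\cdot2A\sqrt\kappa+3^{-m}e^m\le4\sqrt6\,\tau m^2A+1\le\tau H,$$

where the last step uses $m\ge3$.

The events (4.2), (4.4) and (4.5) hold together with probability at least $1-5\delta$, and on them $Z(\xi)\le2\tau H$. By (4.3), $Z(\epsilon)\le4\tau H+\sqrt2\le5\tau H$ with probability at least $1-10\delta$. ∎

Theorem 4.4, Theorem 3.2 and Lemma 2.1 give our second lower bound for Gaussian noise.

**Corollary 4.5.** *Suppose that $\gamma_T=\tilde{\mathcal O}(T^\alpha)$ with $0\le\alpha<1$, and let $p>2/(1-\alpha)$. For fixed $\delta\in(0,1/2]$, there is $c>0$, independent of $T$ and $X$, such that*

$$W_{2T}^{\mathsf G}(\delta)\ \ge\ \frac{c\,W_T^p(\delta)}{\log^3(2+\gamma_T)}.$$

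**Remark 4.6.** For the SE kernel, every width valid under Gaussian noise extends to all $p>2$, at the cost of doubling the horizon and a factor $\mathcal O((\log\log T)^3)$. For Matérn kernels with $\nu>1/2$, it extends to $p>2+d/\nu$ with a factor $\mathcal O(\log^3T)$. The noise need not be independent, identically distributed or symmetric.

## 5. Lower bounds with finitely many moments

### 5.1. Prediction error on the whole set

For uniform bounds, a single outlier shows that a moment condition is needed for every kernel.

**Theorem 5.1.** *Let $k(x,x)=1$ on $X=C$, and fix $p\ge2$ and $\delta\in(0,1/2]$. Then $W_T^p(\delta)\ge T^{1/p}\sqrt{\gamma_T/T}$. Moreover, $W_T^p(\delta)=\tilde{\mathcal O}(1)$ if and only if $W_T^{\mathsf G}(\delta)=\tilde{\mathcal O}(1)$ and $\gamma_T=\tilde{\mathcal O}(T^{1-2/p})$.*

*Proof.* Take deterministic samples attaining $\gamma_T$. Since $0<\ell_t\le1/2$, we have $\sum_t\ell_t\ge\gamma_T$. Define $u$ by $u^p=\sum_t\ell_t^{p/2}$, so that $u^p\ge T(\gamma_T/T)^{p/2}$.

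Let the $\epsilon_t$ be independent and symmetric, with $|\epsilon_t|=u/\sqrt{\ell_t}$ with probability $\ell_t^{p/2}/u^p$ and $\epsilon_t=0$ otherwise. Some $\epsilon_t$ is nonzero with probability at least $1-1/e$. At the first such time, $|e_t(x_t)|=u\,\sigma_t(x_t)$. This proves the inequality.

The "only if" part follows because class $p$ contains a multiple of Gaussian noise. The "if" part follows from Theorems 3.2 and 4.4, since Lemma 2.1 gives $\Gamma_{p,T}=\tilde{\mathcal O}(1)$. ∎

### 5.2. Pointwise prediction error

At a prespecified point and time, two moments suffice for non-adaptive samples. We now construct kernels on which an adaptive rule can find an outlier and then pass its effect to the test point.

Fix $\alpha\in(0,1)$ and an integer $K\ge1$. Let $q=(1-\alpha)/(2\alpha)$ and $a_i=i^{-q}/\sqrt2$. Split the positive integers into $K$ groups by residue, and let $g(i)\in\{1,\dots,K\}$ be the group of $i$. With orthonormal vectors $w_1,\dots,w_K,u_0,u_1,\dots$, define

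$$\text{target: }\frac1{\sqrt2}\Big(u_0+\frac1{\sqrt K}\sum_{g}w_g\Big),\qquad\text{probe }i:\ a_iu_i,\qquad\text{link }i:\ a_i(u_i+w_{g(i)}).$$

List these vectors as $\psi_0,\psi_1,\dots$, with the target first. On the cell $[2^{-j-1},2^{-j}]$, set $\phi(x)=s(x)\psi_j$, where $s$ is the tent function equal to $0$ at the ends and $1$ at the midpoint. Set $\phi(0)=0$.

Since $\|\psi_j\|\to0$, the kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ is continuous on $C=[0,1]$. It satisfies $k(x,x)\le1$, with equality at $x_0=3/4$. We take $X=\{x_0\}$ and $f=0$.

At any given time, define

$$A_i=1+\sum_{\text{probe }i}a_i^2s(x_t)^2,\quad P_i=\sum_{\text{probe }i}a_is(x_t)\epsilon_t,\quad M_i=\sum_{\text{link }i}a_i^2s(x_t)^2,\quad L_i=\sum_{\text{link }i}a_is(x_t)\epsilon_t,$$

where each sum runs over the samples in the indicated cell. Let $\bar\mu$ be the posterior mean at $x_0$ computed without the samples in the target cell. Eliminating the coordinates $u_i$ from the normal equations gives

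$$\bar\mu=\frac1{\sqrt{2K}}\sum_g\hat w_g,\qquad\hat w_g=\frac{\sum_{i\in g}N_i}{1+\sum_{i\in g}J_i},\qquad N_i=\frac{A_iL_i-M_iP_i}{A_i+M_i},\qquad J_i=\frac{A_iM_i}{A_i+M_i}.\tag{5.1}$$

In the next two lemmas, $c$, $c'$ and $T_0$ are positive constants depending only on $\alpha$.

**Lemma 5.2.** *For all $T\ge2$, we have $\gamma_T\le c'T^\alpha$ and $\Lambda_T\le c'\sqrt{K\log T}$.*

*Proof.* If cell $j$ receives $n_j$ samples, Hadamard's inequality gives $\log\det V_T\le\sum_j\log(1+n_j\|\psi_j\|^2)$. With $r=T^\alpha$, use

$$\log(1+ni^{-2q})\le2q\max\{0,\log(r/i)\}+nr^{-2q}.$$

Summing gives $2\gamma_T\le\log(1+T)+(4q+1)T^\alpha$.

Now let the noise be Gaussian. Let $L_i^\circ$ and $M_i^\circ$ be the parts of $L_i$ and $M_i$ that come from samples chosen while $M_i<1$. Since $J_i\ge\frac12\min\{1,M_i\}$, we have $M_i^\circ\le\min\{M_i,3/2\}\le3J_i$.

Consider the martingales $P_i$, $L_i$, $\sum_{i\in g}L_i^\circ$ and $P_0=\sum_{\text{target}}s(x_t)\epsilon_t$. Indexing cells and groups by their order of first visit leaves at most $2T$ martingales. If $S$ is one of them, its predictable variance satisfies $U\le T$, and

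$$(1+U)^{-1/2}\exp\big(S^2/(2+2U)\big)$$

is a martingale of mean one. Indeed, it is the standard normal mixture over $\lambda$ of $\exp(\lambda S-\lambda^2U/2)$.

Let $\rho$ be the maximum of $|S|/\sqrt{1+U}$ over these martingales and all times up to $T$. Ville's inequality gives $\mathbb P\{\rho>u\}\le2T\sqrt{1+T}\,e^{-u^2/2}$. Hence $\mathbb E\rho=\mathcal O(\sqrt{\log T})$.

We claim that $|N_i-L_i^\circ|\le6\rho J_i$. The probe term of $N_i$ has size $J_i|P_i|/A_i\le\rho J_i$. For the link term there are two cases.

- If $M_i<1$, then $L_i^\circ=L_i$. The link term differs from it by $M_i|L_i|/(A_i+M_i)\le\sqrt2\rho J_i$.
- If $M_i\ge1$, the link term has size $J_i|L_i|/M_i\le\sqrt2\rho J_i$. Also $|L_i^\circ|\le\sqrt{5/2}\,\rho\le\sqrt{10}\,\rho J_i$.

This proves the claim. Since $|\sum_{i\in g}L_i^\circ|\le\rho\,(1+3\sum_{i\in g}J_i)^{1/2}$, equation (5.1) gives $|\hat w_g|\le8\rho$.

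Finally, include the target samples, and let $n_0=\sum_{\text{target}}s(x_t)^2$. Without them the coordinate $u_0$ is unobserved, so the posterior variance $\bar\sigma^2$ at $x_0$ lies in $[1/2,1]$. Therefore

$$\frac{|e_t(x_0)|}{\sigma_t(x_0)}=\frac{|\bar\mu\,\bar\sigma^{-2}+P_0|}{\sqrt{\bar\sigma^{-2}+n_0}}\le\sqrt2\,|\bar\mu|+\rho\le9\rho\sqrt K .$$

Taking the maximum over $t$ and then expectations completes the proof. ∎

**Lemma 5.3.** *Let $T\ge T_0$ and $K\le T^\alpha/64$. Suppose that the noise is i.i.d. and symmetric, with $\mathbb P\{|\epsilon_1|\ge y\}\ge128K/T$ for some $y>0$. Then some rule satisfies*

$$\mathbb P\Big\{\frac{e_T(x_0)}{\sigma_T(x_0)}\ge c\sqrt K\,y\,T^{-(1-\alpha)/2}\Big\}\ge\frac14.$$

*Under Gaussian noise, some rule satisfies $\mathbb P\{e_T(x_0)/\sigma_T(x_0)\ge c\sqrt K\}\ge1/4$.*

*Proof.* Let $r=\lfloor T^\alpha\rfloor$ and $n=\lfloor T/(2r)\rfloor$. For $T\ge T_0$ we have $K\le r/32$ and $n\ge T/(4r)$. For $r<i\le2r$, the number $na_i^2$ lies between two positive constants depending only on $\alpha$.

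Lévy's inequality for independent symmetric variables states that $\mathbb P\{\max_{s\le n}|\epsilon_s|\ge y\}\le2\,\mathbb P\{|\sum_{s\le n}\epsilon_s|\ge y\}$. It gives

$$\mathbb P\Big\{\sum_{s\le n}\epsilon_s\le-y\Big\}\ge\frac18\min\Big\{1,\frac{128nK}T\Big\}\ge\frac{4K}r.\tag{5.2}$$

For Gaussian noise and $y=\sqrt n$, the left side exceeds $1/8\ge4K/r$. The rest of the proof covers both cases.

The rule first samples the midpoint of each probe $i\in(r,2r]$ exactly $n$ times. Call a group successful if the observations at one of its probes sum to at most $-y$. In each successful group, the rule picks one such probe and samples the midpoint of the matching link $n$ times. This uses at most $2rn\le T$ rounds. The remaining rounds are spent at $x=0$, which does not affect the posterior.

Each group has at least $r/(2K)$ sampled probes. By (5.2), it fails with probability at most $e^{-2}<1/4$. By Markov's inequality, at least $K/2$ groups succeed with probability at least $1/2$.

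In a failed group, $\hat w_g=0$. In a successful group only the chosen index $i$ contributes to (5.1). For that index, $M_i=na_i^2$, $A_i=1+M_i$ and $P_i\le-a_iy$. So $\hat w_g$ is at least $cy/\sqrt n$ plus a multiple of $L_i$.

Given the probe data, the total contribution of the $L_i$ is symmetric, and hence nonnegative with probability at least $1/2$. Since $e_T(x_0)=\bar\mu$, $\sigma_T(x_0)\le1$ and $n\le T^{1-\alpha}$, both claims follow. ∎

**Theorem 5.4.** *Fix $\alpha\in(0,1)$, $p\ge2$ and $\delta\in(0,1/4)$. The kernels above have $\gamma_T=\mathcal O(T^\alpha)$. For large $T$, uniformly in $1\le K\le T^\alpha/64$,*

$$\Lambda_T=\tilde\Theta(\sqrt K),\qquad W_T^p(\delta)=\tilde\Theta\Big(\sqrt K+K^{\frac12-\frac1p}\,T^{\frac1p-\frac{1-\alpha}2}\Big).$$

*Thus Theorem 4.4 is sharp up to logarithmic factors.*

*Proof.* The estimate of $\Lambda_T$ follows from Lemmas 5.2 and 5.3. Lemma 2.1 gives $\Gamma_{p,T}=\tilde{\mathcal O}(1+T^{1-p(1-\alpha)/2})$, so Theorem 4.4 gives the upper bound on $W_T^p$.

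For the lower bound, Lemma 5.3 with rescaled Gaussian noise gives the first term. For the second, let the noise be symmetric with $|\epsilon_t|=(T/(128K))^{1/p}$ with probability $128K/T$, and $\epsilon_t=0$ otherwise. Then $\mathbb E|\epsilon_t|^p=1$, and Lemma 5.3 applies. ∎

**Remark 5.5.** The separation holds for one fixed kernel and one fixed noise law. Take $K=1$ and $2\le p<p'<2/(1-\alpha)$. Let the noise be symmetric Pareto with tail index $p'$, scaled to lie in class $p$.

With this noise and non-adaptive samples, Chebyshev's inequality gives the width $\delta^{-1/2}$ at $x_0$ and any given time. With Gaussian noise and adaptive samples, the width is $\mathcal O(\sqrt{\log(T/\delta)})$. With this noise and adaptive samples, Lemma 5.3 forces a width of order at least $T^{1/p'-(1-\alpha)/2}$ for $\delta<1/4$. The threshold in Corollary 4.5 therefore cannot be lowered.

## 6. Conclusions

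For prediction error bounds that hold for all sampling algorithms, assuming Gaussian instead of sub-Gaussian noise gains at most a universal constant. The extension to heavier tails suggested in [5] holds, up to logarithmic factors and a doubled horizon, above $2/(1-\alpha)$ moments. Below that threshold it can fail polynomially.

We have not computed $\Lambda_T$ for the SE or Matérn kernels, and the logarithmic factors in Theorem 4.4 may not be optimal. Our results also do not exclude a benefit from Gaussian noise in an analysis tailored to one algorithm.
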